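\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\DeclareMathOperator{\Cav}{Cav}
\DeclareMathOperator{\Vex}{Vex}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Limit optimal trajectories of beliefs]{Repeated games with incomplete information: limit optimal trajectories and the speed of revelation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
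We consider finite zero-sum repeated games with incomplete information on both sides, independent types and observed actions. A nonincreasing evaluation represents the game on $[0,1]$. As the weights of the stages vanish, all asymptotically optimal strategies induce a constant expected payoff, and the possible limit laws of the beliefs do not depend on the evaluation. Under exactly optimal strategies, the limit beliefs stay in the set where the Mertens--Zamir value equals the nonrevealing value. In regions where a smoothness and nondegeneracy condition holds, they solve an explicit differential equation between jumps. We give a game in which all asymptotically optimal pairs have the same limit, a war of attrition lasting a positive fraction of the game. Hence, unlike in the one-sided case, the transmission of information cannot always be confined to the beginning of the game.
\end{abstract}

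\maketitle

\section{Introduction}

Two questions arise about a long zero-sum repeated game with incomplete information:\\
1) {\it the value}: how much is private information worth?\\
2) {\it the play}: when is this information used, and how fast does the opponent learn it?

If only one player is informed, Aumann and Maschler \cite{AM} answer both. The limit value is the concavification of the value $u$ of the nonrevealing game. The informed player obtains it by transmitting some information at the outset and none afterwards.

If both players are informed, Mertens and Zamir \cite{MZ} answer the first question. The values converge to the solution $v$ of a system of two functional equations. In general there is no uniform value, so good strategies depend on the duration, and the system does not say what happens when two such strategies meet.

Sorin and Vigeral \cite{SV} introduced limit optimal trajectories to describe the play of long stochastic games. Time is measured as a fraction of the total weight of the stages, and one takes limits of the payoff and of the occupation measure. They close their paper by asking for the corresponding analysis under incomplete information, where the occupation measure should be replaced by the speed of transmission of information. This is our subject.

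One might expect the one-sided picture to persist: the beliefs would move at time $0$ to a point where $u=v$, and stay there. We show that this is false. The equality $u=v$ only says that nonrevealing play gives the right payoff on average over the types. If the gradients of $u$ and $v$ differ, it gives the wrong payoff to the individual types. The difference has to be made up by a flow of information from the opponent, and this determines a speed.

Section 2 contains the definitions and a summary of the results. The proofs are in Sections 3 and 4. Two games are solved in Sections 5 and 6.

\section{Limit optimal trajectories}

Let $K,L,I,J$ be finite sets, and for $(k,\ell)\in K\times L$ let $G^{k\ell}$ be an $I\times J$ matrix. Except in the examples, its entries are normalized to lie in $[-1,1]$. Put $Z=\Delta(K)\times\Delta(L)$ and fix a prior $z^0=(p^0,q^0)\in Z$. The types $k$ and $\ell$ are drawn independently according to $p^0$ and $q^0$. Player 1 learns $k$ and Player 2 learns $\ell$. At each stage $m\ge1$ they choose $i_m\in I$ and $j_m\in J$, and these actions are announced. The payoffs are not announced.

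An {\it evaluation} is a nonincreasing probability $\theta=(\theta_m)_{m\geq1}$. We put $t_m=\theta_1+\dots+\theta_m$. In the game $\Gamma_\theta$, Player 1 maximizes $\E\sum_m\theta_mG^{k\ell}_{i_mj_m}$. Its value $v_\theta$, as a function of the prior, is concave in $p$ and convex in $q$. Strategies are arbitrary behavior strategies, and $\eps$-optimality always refers to the given prior $z^0$.

For $x\in X=\Delta(I)$ and $y\in Y=\Delta(J)$, let $G_{xy}$ be the bilinear function
\[
G_{xy}(p,q)=\sum_{k,\ell,i,j}p^kq^\ell x^iy^jG^{k\ell}_{ij},
\]
and let $\cG$ be the convex hull of these functions. For $g\in\cG$ we regard $g(\cdot,q)$ as a vector of $\R^K$ and $g(p,\cdot)$ as a vector of $\R^L$. The {\it nonrevealing game} at $z$ has payoff $G_{xy}(z)$ and value $u(z)$.

We use the following theorem, due to Mertens and Zamir \cite{MZ} and, for general nonincreasing evaluations, to Cardaliaguet, Laraki and Sorin \cite{CLS}. As $\theta_1\to0$, $v_\theta$ converges uniformly to the unique continuous solution of
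\begin{equation}\label{MZ}
v=\Cav_p\min(u,v),\qquad v=\Vex_q\max(u,v).
\end{equation}
Let $w_m(z)$ be the value of the game with prior $z$ and payoff $\sum_{n>m}\theta_nG^{k\ell}_{i_nj_n}$, and put
\[
e(\theta)=\theta_1+\sup_{m\ge0}\|w_m-(1-t_m)v\|_\infty .
\]
Then $e(\theta)\to0$ as $\theta_1\to0$. Indeed, either $1-t_m\le\sqrt{\theta_1}$, or the normalized tail of $\theta$ after stage $m$ has first weight at most $\sqrt{\theta_1}$.

Fix strategies $(\sigma,\tau)$, and let $\F_m$ be generated by the actions of the first $m$ stages. Given $\F_m$, the types are independent, with laws $p_m$ and $q_m$. We write $z_m=(p_m,q_m)$. The sequences $p_m$, $q_m$ and $p_m\otimes q_m$ are martingales.

\begin{defi}
The {\it payoff trajectory} of $(\sigma,\tau)$ is given by $\gamma(t_m)=\E\sum_{n\le m}\theta_nG^{k\ell}_{i_nj_n}$, with linear interpolation. The {\it belief path} is given by $z(t)=z_m$ for $t\in[t_m,t_{m+1})$. It is a random element of $H=L^2([0,1];\R^K\times\R^L)$.
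\end{defi}

The law of the belief path determines in particular the expected occupation measure $\E\int_0^t\delta_{z(s)}ds$. Laws on $H$ are endowed with the Prokhorov distance.

\begin{defi}
A sequence of pairs $(\sigma^n,\tau^n)$ is {\it asymptotically optimal} if it is $\eps_n$-optimal in $\Gamma_{\theta^n}$, with $\eps_n\to0$ and $\theta^n_1\to0$. We denote by $\cL$ the set of limits of the laws of the belief paths along such sequences.

A law $\mu$ is a {\it limit optimal trajectory of beliefs} (LOTB) if for every $\eta>0$ and every $\theta$ with $\theta_1$ small enough, some $\eta$-optimal pair in $\Gamma_\theta$ induces a law within $\eta$ of $\mu$. It is a {\it strong} LOTB if the laws converge to $\mu$ along every asymptotically optimal sequence.
\end{defi}

In the terminology of \cite{SV}, the elements of $\cL$ are the weak limit trajectories.

Earlier work on limit trajectories mainly concerns the payoff. Sorin, Venel and Vigeral \cite{SVV} proved that it is constant in dynamic programming when the values converge uniformly, and observed that this covers incomplete information on one side. Absorbing games are treated in \cite{SV}, where an example with compact action sets shows that the property can fail for some $\eps$-optimal pairs. Catoni, Oliu-Barton and Ziliotto \cite{COZ} proved it for optimal strategies in finite discounted stochastic games. Ragel and Ziliotto \cite{RZ} proved it for suitable Markov strategies with a finite horizon. Oliu-Barton \cite{OB} obtained it in the splitting game. That game has the same limit value $v$, but its players choose the beliefs directly, so there are no incentive constraints for the types. For the repeated game itself, good strategies are constructed in \cite{He,GO}.

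Gradual revelation is known to occur in other settings: with time-dependent payoffs \cite{CR}, with a moving state \cite{CRRV}, in stopping games \cite{GG}, and in the analysis of the error term of one-sided games \cite{DM}. The processes of Sections 5 and 6 resemble the two-sided reputation equilibrium of Kreps and Wilson \cite{KW}. Here the game is zero-sum, its data do not move, and in Section 6 the effect is of first order. Our use of vector payoffs as martingales along with the beliefs comes from Hart's analysis of non-zero-sum games \cite{Ha}; see also \cite{AH}.

Our results are the following.
\begin{itemize}
\item In every game, all $\eps$-optimal pairs satisfy $\gamma(t)=tv(z^0)+O((\eps+e(\theta))^{1/3})$ (Theorem \ref{const}).
\item In every game, $\cL$ is nonempty and each of its elements is a LOTB. We characterize the beliefs at which transmission can stop (Theorem \ref{exist}).
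\item Limits of exactly optimal play stay in $\{u=v\}$. In regular domains (Definition \ref{reg}) they solve the differential equation \eqref{ode}, for any number of types (Theorem \ref{speed}).
\item In a game with two types and two actions per player, exactly optimal play converges to an explicit war of attrition (Proposition \ref{ex1}).
\item In a game with two types and eight actions per player, a war of attrition is a strong LOTB. In this game and all nearby ones, asymptotically optimal play must transmit information at positive times (Theorem \ref{ex2} and Corollary \ref{open}).
\end{itemize}

\section{The repeated game}

We write $\|\cdot\|$ for the $\ell^1$ norm and $|\cdot|$ for the Euclidean norm. The constants $C$ depend only on $|K|$ and $|L|$. Martingale increments are orthogonal, so $\sum_r\E|z_{m_{r+1}}-z_{m_r}|^2\le2$ for all $m_0\le\dots\le m_N$. By the Cauchy--Schwarz inequality,
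\begin{equation}\label{var}
\sum_{r<N}\E\|z_{m_{r+1}}-z_{m_r}\|\le C\sqrt N,\qquad \sum_m\theta_m\E\|z_m-z_{m-1}\|\le C\sqrt{\theta_1}.
\end{equation}

\subsection{Vector payoffs}
Let $(\sigma,\tau)$ be $\eps$-optimal in $\Gamma_\theta$ and put $\delta=\eps+e(\theta)$. Write $G_m=G_{i_mj_m}\in\cG$ and $V_m=\E[\sum_{n>m}\theta_nG^{k\ell}_{i_nj_n}\,|\,\F_m]$.

The belief $q_m$ depends only on $\tau$ and on the history. It is defined after every history compatible with $\tau$, even if Player 1 has deviated. After such a history, let $\alpha_m^k$ be the largest expectation of $\sum_{n>m}\theta_nG^{k\ell}_{i_nj_n}$ that type $k$ can obtain against $\tau$. Dually, let $\beta_m^\ell$ be the smallest expectation that type $\ell$ can obtain against $\sigma$.

\begin{lem}\label{vec}
a) For all $p$ and $q$, $\ps{\alpha_m}{p}\ge w_m(p,q_m)$ and $\ps{\beta_m}{q}\le w_m(p_m,q)$.\\
b) $\ps{\beta_m}{q_m}\le V_m\le\ps{\alpha_m}{p_m}$ and $\E[\ps{\alpha_m}{p_m}-\ps{\beta_m}{q_m}]\le2\eps$. In particular, $\E|V_m-(1-t_m)v(z_m)|\le2\delta$.\\
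c) Under $(\sigma,\tau)$, the three sequences
\[
\alpha_m+\sum_{n\le m}\theta_nG_n(\cdot,q_n),\qquad \beta_m+\sum_{n\le m}\theta_nG_n(p_n,\cdot),\qquad V_m+\sum_{n\le m}\theta_nG_n(z_n)
\]
are respectively a supermartingale, a submartingale (coordinatewise), and a martingale.\\
d) Suppose that $a\in\R^K$ satisfies $\ps ap\ge w_m(p,q)$ for all $p$. If $\ell$ has law $q$, Player 2 has a strategy for the stages $n>m$ that holds every type $k$ to at most $a^k$.
\end{lem}

\begin{proof}
a) The number $\ps{\alpha_m}p$ is the best reply payoff against the continuation of $\tau$ in the game with prior $(p,q_m)$. The other inequality is dual.

b) The first inequalities hold by definition. Switching to a best reply after stage $m$ gains $\E[\ps{\alpha_m}{p_m}-V_m]$ for Player 1 and $\E[V_m-\ps{\beta_m}{q_m}]$ for Player 2. The sum of these gains is at most $2\eps$. By a), $w_m(z_m)$ lies in the same interval as $V_m$, which gives the last claim.

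c) Given $\F_m$, the action $i_{m+1}$ is independent of $(\ell,j_{m+1})$. Any type $k$ may draw his action according to the conditional law of $i_{m+1}$ given $\F_m$, and then play a best reply. This does not change the law of $(\ell,i_{m+1},j_{m+1})$. Hence
\[
\alpha_m\ge\E[\theta_{m+1}G_{m+1}(\cdot,q_{m+1})+\alpha_{m+1}\,|\,\F_m].
\]
The second assertion is dual and the third is immediate.

d) Apply the minmax theorem to the game in which Player 1 privately chooses his type $k$ and pays $a^k$. Its value is $\max_p[w_m(p,q)-\ps ap]\le0$. This is the dual game of \cite{DM}; see \cite[Chapter 2]{So}.
\end{proof}

\subsection{The payoff trajectory}

\begin{theorem}\label{const}
For every evaluation $\theta$ and every pair of $\eps$-optimal strategies in $\Gamma_\theta$,
\[
\sup_{t\in[0,1]}|\gamma(t)-tv(z^0)|\le C\,(\eps+e(\theta))^{1/3}.
\]
\end{theorem}

\begin{proof}
We may assume $\delta\le1$. Let $n<n'$. Take the scalar product of the supermartingale of Lemma \ref{vec} c) with $p_n$, and compare with the martingale:
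\begin{align*}
\E\ps{\alpha_n}{p_n}&\ge\E\Big[\sum_{n<m\le n'}\theta_mG_m(p_n,q_m)+\ps{\alpha_{n'}}{p_n}\Big],\\
\E V_n&=\E\Big[\sum_{n<m\le n'}\theta_mG_m(p_m,q_m)+V_{n'}\Big].
\end{align*}
The left-hand sides differ by at most $2\eps$, and $\E\|p_m-p_n\|\le\E\|p_{n'}-p_n\|$. Thus
\[
\E\ps{\alpha_{n'}}{p_n}-\E V_{n'}\le2\eps+(t_{n'}-t_n)\E\|p_{n'}-p_n\|.
\]
By Lemma \ref{vec} a) and the convexity of $v$ in $q$,
\[
\E\ps{\alpha_{n'}}{p_n}\ge(1-t_{n'})\E v(p_n,q_{n'})-\delta\ge(1-t_{n'})\E v(z_n)-\delta .
\]
By Lemma \ref{vec} b), $\E V_{n'}\le(1-t_{n'})\E v(z_{n'})+2\delta$. These inequalities and their duals give
\[
(1-t_{n'})\,|\E v(z_{n'})-\E v(z_n)|\le5\delta+(t_{n'}-t_n)\E\|z_{n'}-z_n\|.
\]
Fix $m$, and cut the first $m$ stages into $N$ consecutive blocks of weight at most $1/N+\theta_1$. Summing over the blocks and using \eqref{var}, we get
\[
(1-t_m)\,|\E v(z_m)-v(z^0)|\le5N\delta+C(1/N+\theta_1)\sqrt N .
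\]
For $N=\lceil\delta^{-2/3}\rceil$ the right-hand side is at most $C\delta^{1/3}$. Finally $\gamma(t_m)=V_0-\E V_m$, which is within $4\delta$ of $v(z^0)-(1-t_m)\E v(z_m)$.
\end{proof}

\begin{rem}
Theorem \ref{const} extends to a correlated prior $\pi\in\Delta(K\times L)$. Use the classical reduction to independent uniform types with payoffs $|K||L|\pi^{k\ell}G^{k\ell}$. It changes neither the strategies nor the expected stage payoffs.
\end{rem}

\subsection{A further property of optimal strategies}
Let $x_m$ and $y_m$ be the conditional laws of $i_m$ and $j_m$ given $\F_{m-1}$. Put
\[
\kappa(x,y,z)=\max_{x'}G_{x'y}(z)-\min_{y'}G_{xy'}(z)\ge0.
\]
This vanishes exactly when $(x,y)$ is a saddle point of the nonrevealing game at $z$.

\begin{lem}\label{gap}
If $\eps=0$ and $\theta_{m+1}>0$, then $\kappa(x_{m+1},y_{m+1},z_m)\le\E[\|z_{m+1}-z_m\|\,|\,\F_m]$.
\end{lem}

\begin{proof}
All expectations are conditional on $\F_m$. By Lemma \ref{vec} a) and b), $V_n=\ps{\alpha_n}{p_n}=w_n(z_n)$ almost surely for all $n$. All the types of Player 1 may play $x'$ at stage $m+1$ and then a best reply. Since $q_{m+1}$ does not depend on $i_{m+1}$,
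\[
V_m\ge\E[\theta_{m+1}G_{x'j_{m+1}}(p_m,q_{m+1})+w_{m+1}(p_m,q_{m+1})].
\]
On the other hand, $p_{m+1}$ and $q_{m+1}$ are conditionally independent and $w_{m+1}$ is concave in $p$. Hence
\[
V_m=\E[\theta_{m+1}G_{m+1}(z_{m+1})+w_{m+1}(z_{m+1})]\le\E[\theta_{m+1}G_{m+1}(z_{m+1})+w_{m+1}(p_m,q_{m+1})].
\]
It follows that $G_{x'y_{m+1}}(z_m)\le\E G_{m+1}(z_{m+1})+\E\|q_{m+1}-q_m\|$. Add the dual inequality.
\end{proof}

\section{The limit process}

We use the standard theory of c\`adl\`ag martingales \cite{JS}. Processes are indexed by $t\in[0,1)$ and by an initial date $0-$, at which they are deterministic. A jump at time $0$ is treated like any other jump; formally, all processes are constant for negative times. Define
\begin{align*}
\partial_pv(p,q)&=\{a\in\R^K:\ \ps a{p'}\ge v(p',q)\text{ for all }p',\text{ with equality at }p\},\\
\partial_qv(p,q)&=\{b\in\R^L:\ \ps b{q'}\le v(p,q')\text{ for all }q',\text{ with equality at }q\}.
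\end{align*}

\subsection{General properties}

\begin{proposition}\label{limit}
Every asymptotically optimal sequence has a subsequence along which the belief paths converge in law to a c\`adl\`ag process $z_t=(p_t,q_t)$ with $z_{0-}=z^0$. This process is defined on a filtered space that also carries bounded c\`adl\`ag adapted processes $a_t,b_t$ and a progressively measurable process $g_t\in\cG$ such that:
\begin{itemize}
\item[(S1)] $p_t$, $q_t$ and $p_t\otimes q_t$ are martingales;
\item[(S2)] $a_t\in\partial_pv(z_t)$ and $b_t\in\partial_qv(z_t)$ for all $t$;
\item[(S3)] $A_t=(1-t)a_t+\int_0^tg_s(\cdot,q_s)ds$ is a supermartingale, and\\ $B_t=(1-t)b_t+\int_0^tg_s(p_s,\cdot)ds$ is a submartingale;
\item[(S4)] $(1-t)v(z_t)+\int_0^tg_s(z_s)ds$ is a martingale.
\end{itemize}
If the strategies are exactly optimal, then in addition:
\begin{itemize}
\item[(S5)] for almost every $t$, $g_t$ is an average of functions $G_{xy}$ with $\kappa(x,y,z_t)=0$.
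\end{itemize}
\end{proposition}

\begin{proof}
For $t\in[t_m,t_{m+1})$ put $W(t)=(z_m,\alpha_m,\beta_m,\Pi_m)$, where $\Pi_m=\sum_{n\le m}\theta_n\delta_{(x_n,y_n)}$. These variables lie in a fixed compact metric space. Along a subsequence, the family $(W(t))$ indexed by the rationals of $[0,1)$ converges in law. Denote the limit by $(\hat z,\hat\alpha,\hat\beta,\hat\Pi)$, with its natural filtration.

The martingale properties in (S1) pass to the limit, by testing against continuous functions of the past. Hence $\hat z$ has right limits, which form a c\`adl\`ag process $z_t$. A belief path, or the path $z_t$, differs in $H$ from the step function given by its values (respectively those of $\hat z$) at the dates $j/N$ by a mean square error of at most $2/N$. So the belief paths converge in law to $z$.

The measure $\hat\Pi(t)$ increases with $t$ and has mass $t$. Thus $\hat\Pi(t)=\int_0^t\pi_sds$, with $\pi_s\in\Delta(X\times Y)$ progressively measurable. Put $g_s=\int G_{xy}\,\pi_s(dx,dy)$.

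Let $f(x,y,z)$ be Lipschitz. In the sum $\sum_{t_n\le t}\theta_nf(x_n,y_n,z_{n-1})$, replace $z_{n-1}$ by the belief at the last date $j/N$ before $t_n$. By \eqref{var}, the error in $L^1$ is $O((1/N+\theta_1)\sqrt N)$. The new sum is a continuous function of finitely many $W(s)$, and the same estimate holds for the limit process. Therefore, jointly with $W$,
\begin{equation}\label{riem}
\sum_{t_n\le t}\theta_nf(x_n,y_n,z_{n-1})\longrightarrow\int_0^t\!\!\int f(x,y,z_s)\,\pi_s(dx,dy)\,ds\quad\text{in law}.
\end{equation}

We have $\E[G_n|\F_{n-1}]=G_{x_ny_n}$. By \eqref{var}, replacing $G_n$ by $G_{x_ny_n}$ and $z_n$ by $z_{n-1}$ in the sums of Lemma \ref{vec} c) changes their conditional increments by a total of $O(\sqrt{\theta_1})$ in $L^1$. So Lemma \ref{vec} and \eqref{riem} give (S2)--(S4) at rational dates, with $a=\hat\alpha/(1-t)$ and $b=\hat\beta/(1-t)$. These two processes have coordinates in $[-1,1]$.

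Now take right limits along the rationals, and pass to the usual augmentation of the filtration. Assign the values at the rational date $0$ to the date $0-$. This preserves (S1)--(S4). Finally, (S5) follows from Lemma \ref{gap}, \eqref{var} and \eqref{riem} with $f=\kappa$.
\end{proof}

We call $(z,a,b,g)$ a {\it limit process}. For $s<t$ define
\[
D(s,t)=\ps{b_t-b_s}{q_t-q_s}-\ps{a_t-a_s}{p_t-p_s}.
\]
By (S2), it is a sum of four nonnegative terms:
\begin{equation}\label{four}
\begin{split}
D(s,t)={}&[\ps{a_t}{p_s}-v(p_s,q_t)]+[v(p_s,q_t)-\ps{b_s}{q_t}]\\
&+[\ps{a_s}{p_t}-v(p_t,q_s)]+[v(p_t,q_s)-\ps{b_t}{q_s}].
\end{split}
\end{equation}
This is the monotonicity of the operator associated with a saddle function \cite{Ro}. The next result says that along a limit process it is an equality at small scales. The $n$-th dyadic partition consists of the dates $s_0=0-$ and $s_j=j2^{-n}$, $j\ge1$.

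\begin{proposition}\label{struct}
Every limit process has the following properties.\\
a) $v(z_t)$ is a martingale, and almost surely $g_t(z_t)=v(z_t)$ for almost every $t$.\\
b) Almost surely, for every $\bar t<1$, $\sum_{s_{j+1}\le\bar t}D(s_j,s_{j+1})\to0$ as $n\to\infty$.\\
c) If $h$ is bounded and predictable, and vanishes when $p^k_{t-}=0$, then $\int h\,dA^k$ is a martingale. The same holds for $B^\ell$ and $q^\ell$.\\
d) Almost surely, at each jump from $(p,q,a,b)$ to $(p',q',a',b')$,
\[
a\in\partial_pv(p',q),\quad a'\in\partial_pv(p,q'),\quad b\in\partial_qv(p,q'),\quad b'\in\partial_qv(p',q),
\]
and $v$ is affine in each variable on the rectangle $[p,p']\times[q,q']$.
\end{proposition}

\begin{proof}
Write $\E_s$ for the conditional expectation at date $s$. Since $\ps{a_s}{p_s}=\ps{b_s}{q_s}=v(z_s)$, (S4) gives
\begin{align}
\E_s\ps{A_s-A_t}{p_s}+(1-t)\E_s[\ps{a_t}{p_s}-v(z_t)]&=\E_s\int_s^tg_r(p_r-p_s,q_r)dr,\label{id1}\\
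\E_s\ps{B_t-B_s}{q_s}+(1-t)\E_s[v(z_t)-\ps{b_t}{q_s}]&=\E_s\int_s^tg_r(p_r,q_s-q_r)dr.\label{id2}
\end{align}
The first term of each line is nonnegative by (S3). By (S2) and Jensen's inequality, $\E_s\ps{a_t}{p_s}\ge v(z_s)\ge\E_s\ps{b_t}{q_s}$. Hence
\[
(1-t)\,|\E_sv(z_t)-v(z_s)|\le(t-s)\E_s\|z_t-z_s\|.
\]
Sum this over a partition of a given interval into $N$ equal parts. The expected sum of the right-hand sides is $O(N^{-1/2})$, as in \eqref{var}. So $v(z_t)$ is a martingale. By (S4), $\int_0^t(g_s(z_s)-v(z_s))ds$ is then a continuous martingale of finite variation, and it vanishes. This proves a).

We have $\E_s\ps{a_s}{p_t}=v(z_s)=\E_s\ps{b_s}{q_t}$. Thus \eqref{four} gives $\E D(s,t)=\E[\ps{a_t}{p_s}-\ps{b_t}{q_s}]$. Adding \eqref{id1} and \eqref{id2}, we obtain
\[
\E\ps{A_s-A_t}{p_s}+\E\ps{B_t-B_s}{q_s}+(1-t)\E D(s,t)\le(t-s)\E\|z_t-z_s\|.
\]
The three terms on the left are nonnegative. The sum of each of them over the $n$-th dyadic partition is therefore at most $C2^{-n/2}$. This bound is summable in $n$, which gives b).

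For c), let $\Lambda^k$ be the predictable increasing process such that $A^k+\Lambda^k$ is a martingale. The sums of the first term converge to $\sum_k\E\int p^k_{t-}d\Lambda^k_t$, which is therefore zero. Hence $\int h\,d\Lambda^k=0$.

For d), apply b) to the dyadic intervals $(s_j,s_{j+1}]$ that contain a given date $t$. This gives $D(t-,t)=0$. The four terms of \eqref{four} then vanish, and these are the four inclusions. They imply that $v$ is affine on each side of the rectangle. Concavity in $p$ puts $v$ above the biaffine interpolation of its corner values, and convexity in $q$ puts it below.
\end{proof}

\subsection{Existence and terminal beliefs}
Call $z=(p,q)$ a {\it rest point} if there are $g\in\cG$, $a\in\partial_pv(z)$ and $b\in\partial_qv(z)$ such that $g(\cdot,q)\le a$ and $g(p,\cdot)\ge b$. This is a joint plan condition of the kind used in \cite{Ha}.

\begin{theorem}\label{exist}
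a) The set $\cL$ is nonempty, and every element of $\cL$ is a LOTB.\\
b) For every limit process, $z_{1-}$ is almost surely a rest point.\\
c) The constant path equal to $z^0$ is a LOTB if and only if $z^0$ is a rest point.
\end{theorem}

\begin{proof}
a) Nonemptiness follows from Proposition \ref{limit}. Let $(\sigma,\tau)$ be $\eps$-optimal in $\Gamma_\theta$, with $\delta=\eps+e(\theta)<1/2$. It is enough to prove the following. For every $\theta'$ with $\theta'_1$ small enough, there is a $C\delta$-optimal pair in $\Gamma_{\theta'}$ whose belief path can be coupled with that of $(\sigma,\tau)$ with mean square distance at most $C\delta$.

Let $N$ be the first index with $t_N\ge1-2\delta$, so that $t_N<1$. Assume that $\theta'_1<\theta_N$, $N\theta'_1\le\delta$ and $e(\theta')\le\delta$. Primes refer to $\theta'$. Cut the first stages of $\Gamma_{\theta'}$ into $N$ blocks, block $r$ ending at the last stage $n$ with $t'_n\le t_r$. The weights of the blocks differ from $\theta_1,\dots,\theta_N$ by a total of at most $2\delta$.

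The {\it reduced history} lists the first moves of the blocks. At the first stage of block $r$, the players use $\sigma$ and $\tau$ as at stage $r$ of $\Gamma_\theta$, given the reduced history. They repeat their actions until the end of the block. After block $N$ they play fixed actions.

Suppose that Player 1 is the first to fail to repeat his action, at a stage $n$ of block $r$. Since $|t'_n-t_r|\le2\delta$, Lemma \ref{vec} a) gives
\[
w'_n(p,q_r)\le w_r(p,q_r)+4\delta\le\ps{\alpha_r}p+4\delta\quad\text{for all }p.
\]
Player 2 then switches to a strategy that holds each type $k$ to $\alpha_r^k+4\delta$, which exists by Lemma \ref{vec} d). Deviations of Player 2 are treated dually. This defines $(\sigma',\tau')$.

A pure reply of Player 1 to $\tau'$ defines a reply to $\tau$ in $\Gamma_\theta$. He copies his first moves in the blocks, up to and including the block in which he fails to repeat, and plays a best reply afterwards. The payoff against $\tau'$ exceeds the payoff of this reply by at most $C\delta$. So $\tau'$ is $C\delta$-optimal, and so is $\sigma'$ by duality.

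Under $(\sigma',\tau')$, the reduced history has the law induced by $(\sigma,\tau)$. Outside a set of dates of measure $C\delta$, the new belief path equals $z_r$ on $[t_{r-1},t_r)$, where the old one equals $z_{r-1}$. Since $\sum_r\theta_r\E|z_r-z_{r-1}|^2\le2\delta$, the claim follows.

b) Put $\bar g_t=(1-t)^{-1}\E_t\int_t^1g_sds\in\cG$ and $\eta_t=\E_t\|z_{1-}-z_t\|$. By (S3), coordinatewise,
\[
a_t\ge\bar g_t(\cdot,q_t)-\eta_t,\qquad b_t\le\bar g_t(p_t,\cdot)+\eta_t .
\]
As $t\to1$, $\eta_t\to0$ in $L^1$, hence almost surely along a sequence. Take an accumulation point of $(a_t,b_t,\bar g_t)$ along this sequence and use (S2).

c) Necessity follows from b). Conversely, let $(g,a,b)$ be associated with the rest point $z^0$. Choose a deterministic sequence $(i_n,j_n)$ such that $\sum_{n\le m}G_{i_nj_n}-mg$ is bounded. By Abel summation, $\sum_{n\le m}\theta_nG_{i_nj_n}-t_mg=O(\theta_1)$ uniformly in $m$.

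The players follow this sequence. If Player 1 deviates first, at stage $m$, Player 2 holds each type $k$ to $(1-t_m)a^k+e(\theta)$ by Lemma \ref{vec} d). No type can then obtain more than $a^k+O(e(\theta))$ in total, and $\ps a{p^0}=v(z^0)$. With the dual construction for Player 1, the pair is $O(e(\theta))$-optimal and reveals nothing.
\end{proof}

\subsection{The speed of revelation}
Derivatives are taken along the simplices, so that $\nabla_p$ is a linear form on $\{\xi\in\R^K:\sum_k\xi^k=0\}$. The solution of \eqref{MZ} has a flat direction in $p$ where $u<v$, and a flat direction in $q$ where $u>v$. It is therefore natural to allow different second derivatives on the two sides of $\{u=v\}$.

\begin{defi}\label{reg}
A convex open subset $U$ of the relative interior of $Z$ is a {\it regular domain} if the following conditions hold.
\begin{itemize}
\item[(R1)] The nonrevealing game has a unique saddle point at each $z\in U$.
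\item[(R2)] The function $v$ is differentiable on $U$. There are $C^2$ functions $v^+$ and $v^-$ on $U$, with $\nabla^2_{pp}v^+$ negative definite and $\nabla^2_{qq}v^-$ positive definite, such that
\[
(v,\nabla v)=(v^+,\nabla v^+)\text{ on }U\cap\{u\ge v\},\qquad (v,\nabla v)=(v^-,\nabla v^-)\text{ on }U\cap\{u\le v\}.
\]
\end{itemize}
\end{defi}

By (R1) and Mills' theorem on marginal values \cite{Mi}, $u$ is $C^1$ on $U$, and $\nabla u(z)=\nabla G_{xy}(z)$ at the saddle point $(x,y)$.

\begin{theorem}\label{speed}
Consider a limit process of exactly optimal strategies.\\
a) Almost surely, $u(z_t)=v(z_t)$ for all $t\in[0,1)$.\\
b) Let $U$ be a regular domain. Almost surely, every jump of $z$ from a point of $U\cap\{u=v\}$ changes only one of the two beliefs and ends outside $U$. On every time interval during which $z_t$ and $z_{t-}$ remain in $U$, the path is $C^1$ and satisfies
\begin{equation}\label{ode}
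(1-t)\,\nabla^2_{pp}v^+(z_t)\,\dot p_t=\nabla_p(v-u)(z_t),\qquad(1-t)\,\nabla^2_{qq}v^-(z_t)\,\dot q_t=\nabla_q(v-u)(z_t).
\end{equation}
\end{theorem}

\begin{proof}
a) For almost every $t$, $g_t(z_t)$ equals $u(z_t)$ by (S5), and equals $v(z_t)$ by Proposition \ref{struct} a). Conclude by right continuity.

b) We regard $a$ and $A$ as linear forms on the tangent space of $\Delta(K)$, and similarly for $b$ and $B$. When $z_t\in U$, part a) and (S2) give $a_t=\nabla_pv^+(z_t)$ and $b_t=\nabla_qv^-(z_t)$.

\smallskip\noindent{\it Step 1: jumps.} Consider a jump from $(p,q,a,b)$ to $(p',q',a',b')$, with $z=(p,q)\in U\cap\{u=v\}$. We use Proposition \ref{struct} d).

Suppose that $p'\ne p$ and $q'\ne q$, and consider the part of the rectangle that lies in $U$. It has no point where $u>v$, because near such a point $v=v^+$ is strictly concave in $p$. So $v=v^-$ on this part. This is impossible, because $v^-$ is strictly convex in $q$.

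Suppose that $q'=q$. Then $a'\in\partial_pv(z)$, so $a'=a$. If $p'\neq p$ and $(p',q)\in U$, then $\nabla_pv^+(p',q)=\nabla_pv^+(p,q)$, which contradicts strict concavity. So a jump of $p$ ends outside $U$. By duality, so does a jump of $q$.

Suppose that $p'=p$ and $q'\ne q$, and put $q_\lambda=(1-\lambda)q+\lambda q'$. The function $v(p,\cdot)$ is affine on $[q,q']$. Hence $u\ge v$ at $(p,q_\lambda)$ for small $\lambda>0$. For every $\tilde p$,
\[
v(\tilde p,q_\lambda)\le(1-\lambda)v(\tilde p,q)+\lambda v(\tilde p,q')\le\ps{(1-\lambda)a+\lambda a'}{\tilde p},
\]
with equality at $\tilde p=p$. Therefore $(1-\lambda)a+\lambda a'=\nabla_pv^+(p,q_\lambda)$. Differentiating at $\lambda=0$ gives
\begin{equation}\label{jump}
a'-a=\nabla^2_{pq}v^+(z)\,(q'-q).
\end{equation}
This identity also holds when $q'=q$, hence in all cases.

\smallskip\noindent{\it Step 2: finite variation.} Fix dyadic dates $0\le s<\bar t<1$ and an open set $U'$ with compact closure in $U$. Let $T=\bar t\wedge\inf\{t\ge s:z_t\notin U'\}$. It suffices to prove \eqref{ode} on $[s,T)$, for countably many choices of $(s,\bar t,U')$.

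For $t\ge s$ put $P_t=p_{t\wedge T}-p_s$ and $Q_t=q_{t\wedge T}-q_s$. By Step 1, these martingales can jump only at $T$, and they do not jump together. By (S1), their covariation matrix $[P,Q]$ is a martingale. It is continuous and of finite variation, so it vanishes.

For $t<T$, Taylor's formula shows that the dyadic sums of $D$ over $[s,t]$ converge, almost surely along a subsequence, to
\[
-\int_s^t\tr\big(\nabla^2_{pp}v^+(z_r)\,d[P,P]_r\big)+\int_s^t\tr\big(\nabla^2_{qq}v^-(z_r)\,d[Q,Q]_r\big).
\]
The mixed derivatives do not contribute because $[P,Q]=0$. This limit is zero by Proposition \ref{struct} b). By (R2), the continuous martingale parts of $P$ and $Q$ vanish. Each of $P$ and $Q$ is thus a compensated single jump, and has finite variation.

\smallskip\noindent{\it Step 3: the drift.} Put
\[
N_t=A_{t\wedge T}-A_s-\int_s^{t\wedge T}(1-r)\,\nabla^2_{pq}v^+(z_{r-})\,dq_r .
\]
For $s<r\le T$, the point $z_{r-}$ is interior. So $N$ is a martingale, by Proposition \ref{struct} c). It is continuous by \eqref{jump}. It has finite variation by Step 2, since $a=\nabla_pv^+(z)$ on $[s,T)$. Hence $N=0$.

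By (S5) and (R1), $\nabla_pg_r(z_r)=\nabla_pu(z_r)$ for almost every $r\in[s,T)$. On this interval the chain rule gives
\[
0=dN_r=(1-r)\,\nabla^2_{pp}v^+(z_r)\,dp_r-\nabla_pv(z_r)\,dr+\nabla_pu(z_r)\,dr .
\]
The coefficients are continuous and the matrix is invertible. So $p$ is $C^1$ and satisfies the first equation of \eqref{ode}. The second equation is dual.
\end{proof}

\begin{rem}
Since $p$ is a martingale, its drift compensates its jumps. In a regular domain, Player 1 therefore keeps transmitting information as long as $\nabla_pu\ne\nabla_pv$. He occasionally makes a move that shifts the belief by a finite amount, and the absence of such a move shifts it continuously in the opposite direction.
\end{rem}

\section{A game with two types and two actions}

In this section and the next, $K=L=\{0,1\}$, and $p$ and $q$ denote the probabilities of type $1$. The prior is $(r_0,r_0)$.

Let $r$ be a continuous increasing function from $[0,t^*]$ onto $[r_0,1]$. The {\it war of attrition along $r$} is the following process. It equals $(r(t),r(t))$ until a random time $\zeta$. If $\zeta<t^*$, it jumps at that time to $(0,r(\zeta))$ or to $(r(\zeta),0)$, and stays there. Otherwise it stays at $(1,1)$ from time $t^*$ on.

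Condition (S1) determines the law of such a process. Since $pq$ is a martingale,
\begin{equation}\label{surv}
\Prob(\zeta>t)=(r_0/r(t))^2\qquad(0\le t<t^*).
\end{equation}
Since $p-q$ is a martingale, the two jumps are equally likely given $\zeta$.

Consider the game
\[
G^{00}=G^{11}=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad G^{01}=\begin{pmatrix}1&1\\-3&1\end{pmatrix},\qquad G^{10}=\begin{pmatrix}-1&-1\\-1&3\end{pmatrix}.
\]

\begin{proposition}\label{ex1}
Let $1/2<r_0<1$. As $\theta_1\to0$, the belief path of any pair of exactly optimal strategies converges in law to the war of attrition along
\[
r(t)=\Big(2-\frac{2-1/r_0}{\sqrt{1-t}}\Big)^{-1},\qquad t^*=1-(2-1/r_0)^2 .
\]
\end{proposition}

\begin{proof}
Label the first row and column by $1$, and the second by $-1$. Identify mixed actions with their means $x,y\in[-1,1]$, and put $d=p+q-2pq$. Then
\[
G_{xy}(p,q)=xy+(q-p)x-dy=(x-d)(y+q-p)+(q-p)d .
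\]
So $u=(q-p)d$, and in the interior of the square the unique saddle point is $(d,p-q)$. We claim that
\[
v(p,q)=(q-p)\max(p,q,d).
\]
This function is antisymmetric. It equals $u$ on $[0,1/2]^2$, and $(q-p)\max(p,q)$ elsewhere.

It is concave in $p$. For $q\ge1/2$, it is $C^1$ in $p$, affine on $[0,q]$ and strictly concave on $[q,1]$. For $q<1/2$, it is concave on each side of $p=1/2$. At that point its left and right slopes are $-\frac12-\frac12(1-2q)^2$ and $-\frac12-\frac12(1-2q)$, and the first is at least the second.

For $q\ge\max(p,1/2)$ we have $u-v=p(q-p)(1-2q)$. With antisymmetry, this shows that $u<v$ exactly when $q>1/2$ and $0<p<q$. On $[0,q]$ the function $v(\cdot,q)$ is then affine, and it equals $u$ at both ends. This proves the first equation of \eqref{MZ}, and the second follows by antisymmetry.

The square $U=(1/2,1)^2$ is regular, with $v^+=p(q-p)$ and $v^-=q(q-p)$. Its intersection with $\{u=v\}$ is the diagonal. There, both equations \eqref{ode} read $(1-t)\dot r=r(r-1/2)$, whose solution is the given function. By Theorem \ref{speed}, a jump from $(r,r)\in U$ changes one coordinate and ends in $\{u=v\}$. So it ends at $(0,r)$ or at $(r,0)$.

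After a jump to $(0,r)$, the martingale $p$ stays at $0$. Since $v(0,q)=q^2$, the second term of \eqref{four} is then at least $(q_t-q_s)^2$. By Proposition \ref{struct} b), the quadratic variation of $q$ no longer increases, so $q$ stays constant. The other jump is symmetric. If there is no jump before $t^*$, then $z_{t^*-}=(1,1)$, and both martingales stay at $1$.

All limit processes thus have the stated law, and Proposition \ref{limit} gives the convergence.
\end{proof}

For $r_0=2/3$ the war of attrition can last until $t^*=3/4$, and $t^*\to1$ as $r_0\to1/2$.

\begin{rem}
In this game $(r_0,r_0)$ is a rest point: take $x=r_0$ and $y=0$, so that $g=r_0(q-p)$. By Theorem \ref{exist} c), the constant path is also a LOTB. So Theorem \ref{speed} b) does not extend to all asymptotically optimal strategies.
\end{rem}

\section{A game in which gradual revelation is necessary}

Put $c=9/10$. For $x,y\in\{c,1\}$ let
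\[
f_{xy}(s)=(x+y)s-xy=s^2-(s-x)(s-y),\qquad\Phi(s)=\begin{pmatrix}f_{cc}(s)&f_{c1}(s)\\f_{1c}(s)&f_{11}(s)\\f_{cc}(s)&f_{cc}(s)\end{pmatrix}.
\]
At each stage the players play two games simultaneously, and the payoffs are added.
\begin{itemize}
\item In the first, Player 1 passes or chooses a row $i$ of $\Phi$, and Player 2 chooses a column $j$. The payoff is $0$ after a pass, and $(1-k)\Phi_{ij}(\ell)-2k\ell$ otherwise.
\item In the second, Player 2 passes or chooses a row $i$ of $\Phi$, and Player 1 chooses a column $j$. The payoff is $0$ after a pass, and $-(1-\ell)\Phi_{ij}(k)+k\ell$ otherwise.
\end{itemize}
Each player thus has eight actions.

\begin{theorem}\label{ex2}
Let $c<r_0<1$. In this game, the war of attrition along
\[
r(t)=\frac{r_0}{\sqrt{1-t}},\qquad t^*=1-r_0^2,
\]
is a strong LOTB. In particular, $\Prob(\zeta\le t)=t$ for $t<t^*$.
\end{theorem}

We first compute $v$, and then establish a property of $\cG$. Write $M=\max(p,q)$.

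\begin{lem}\label{val2}
Let $\varphi(s)=0$ on $[0,c/2]$, $\varphi(s)=2cs-c^2$ on $[c/2,c]$, and $\varphi(s)=s^2$ on $[c,1]$. Then $v(p,q)=(q-p)\varphi(M)/M$, with $v(0,0)=0$. In particular, $v=(q-p)M$ when $M\ge c$.
\end{lem}

\begin{proof}
Let $\psi(s)$ be the value of $\Phi(s)$. For $s\ge c$, mixing the first two rows with mean $x=s$, or the columns with mean $y=s$, shows that $\psi(s)=s^2$. For $s<c$, the largest entry is $f_{cc}(s)$, so $\psi(s)=f_{cc}(s)$. Hence $\varphi=\max(\psi,0)$. This function is convex and $\varphi(s)\le s^2$. Moreover,
\[
u(p,q)=\max\big(0,(1-p)\psi(q)-2pq\big)-\max\big(0,(1-q)\psi(p)-pq\big).
\]

Let $v$ be given by the stated formula. It is antisymmetric. The function $v(p,\cdot)$ is affine on $[0,p]$ and differentiable at $p$ when $0<p<1$. On $[p,1]$ it equals $\varphi(q)(1-p/q)$. This is a supremum of functions $(\lambda q-\mu)(1-p/q)$ with $\mu\ge0$, which are convex. So $v$ is convex in $q$ and concave in $p$.

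If $q\ge p$, the second maximum in $u$ is zero, and
\[
u\le\max(0,\varphi(q)-pq)\le\varphi(q)(1-p/q)=v.
\]
In the same way, $u\ge v$ if $p\ge q$. Also $u=v$ when $pq=0$. Since $v(\cdot,q)$ is affine on $[0,q]$ and $v(p,\cdot)$ is affine on $[0,p]$, the system \eqref{MZ} holds.
\end{proof}

\begin{lem}\label{cert}
Let $M\in[c,1]$ and let $g\in\cG$ satisfy $g(M,M)=0$. Then:\\
a) $g(0,s)<M^2$ for all $s\in[0,M]$;\\
b) if $g(0,M)+g(M,0)=0$, then $g=0$.
\end{lem}

\begin{proof}
We can write
\[
g(p,q)=\lambda\big((1-p)f(q)-2pq\big)-\mu\big((1-q)\tilde f(p)-pq\big),
\]
where $\lambda,\mu\in[0,1]$ and $f,\tilde f$ are convex combinations of the $f_{xy}$. The numbers $f(M)$, $\tilde f(M)$, $-f(0)$ and $-\tilde f(0)$ all lie in $[0.8,1]$. The condition $g(M,M)=0$ reads
\[
\lambda\big(2M^2-(1-M)f(M)\big)=\mu\big(M^2-(1-M)\tilde f(M)\big).
\]
Since $1-M\le0.1\le M^2/8$, it gives $\frac7{16}\mu\le\lambda\le\frac8{15}\mu$. Hence $0.4\mu\le\lambda\le0.6\mu$, and
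\begin{align*}
g(0,0)&=\lambda f(0)-\mu\tilde f(0)\le-0.32\mu+\mu\le0.7\mu,\\
g(0,M)&=\lambda f(M)-\mu(1-M)\tilde f(0)\le0.7\mu,\\
g(M,0)&=\lambda(1-M)f(0)-\mu\tilde f(M)\le-0.8\mu .
\end{align*}
The first two lines give a), because $0.7<c^2$. The last two lines give b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{ex2}]
By Proposition \ref{limit}, it is enough to identify the law of an arbitrary limit process. Put $M_t=\max(p_t,q_t)$. Fix $c<r_1<r_0<r_2<1$ and $\bar t<1$, and let
\[
T=\bar t\wedge\inf\{t\ge0:M_t\notin(r_1,r_2)\}.
\]
In Steps 1--3, all processes are stopped at $T$.

\smallskip\noindent{\it Step 1: $M$ has no jumps.} Consider a jump from $(p,q)$ to $(p',q')$ with, say, $p\le q$ and $q\in(c,1)$. By Proposition \ref{struct} d), $v$ is affine in each variable on the rectangle. Since $v(\cdot,q)$ is strictly concave on $[q,1]$, we have $p'\le q$.

If $p<q$, then $v(p,\cdot)$ is strictly convex near $q$, so $q'=q$. If $p=q$, then also $q'\le q$ by symmetry. In that case the two coordinates cannot both decrease. Otherwise the rectangle would contain vertical segments above the diagonal and close to $(p,q)$, on which $v$ is strictly convex. In all cases $M$ is unchanged.

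\smallskip\noindent{\it Step 2: $M$ is absolutely continuous.} Regard $a_t$ and $b_t$ as affine functions on $[0,1]$. From $v=(q-p)M$ we get
\[
a_t(s)\ge M_t^2+(q_t-2M_t)s,\qquad b_t(s)\le-M_t^2+(2M_t-p_t)s.
\]
There is equality for all $s$ in the first relation if $p_t>0$, and in the second if $q_t>0$. In all cases $a_t(0)=M_t^2$ and $b_t(0)=-M_t^2$. Inserting these bounds in $D(s,t)=a_t(p_s)+a_s(p_t)-b_t(q_s)-b_s(q_t)$ gives
\begin{align*}
D(s,t)&\ge2(M_t-M_s)^2+2(M_t-q_t)(M_s-p_s)+2(M_t-p_t)(M_s-q_s)\\
&\ge2(M_t-M_s)^2 .
\end{align*}
By Proposition \ref{struct} b), $M$ has zero quadratic variation. The types $0$ have positive probability up to time $T$. So by Proposition \ref{struct} c),
\[
A^0_t=(1-t)M_t^2+\int_0^tg_s(0,q_s)ds\quad\text{and}\quad B^0_t=-(1-t)M_t^2+\int_0^tg_s(p_s,0)ds
\]
are martingales. They are continuous with zero quadratic variation, hence constant. Thus $M$ is absolutely continuous, and for almost every $t<T$,
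\begin{equation}\label{flow}
g_t(0,q_t)=-g_t(p_t,0)=M_t^2-(1-t)\frac{d}{dt}M_t^2 .
\end{equation}

\smallskip\noindent{\it Step 3: the admissible positions.} Start from a rational date at which $q-p>\eta>0$, and stop when $q-p\le\eta$. On this interval, including its last date, $q=M$ by Step 1. So $q$ is a continuous martingale of finite variation there, and it is constant. By right continuity and symmetry, $M$ has zero right derivative at every $t<T$ with $p_t\ne q_t$.

Now take $t<T$ at which \eqref{flow} holds and $g_t(z_t)=v(z_t)$. By Proposition \ref{struct} a), almost every $t<T$ qualifies. We drop the index $t$.

If $0<p<q=M$, then \eqref{flow} gives $g(0,M)=M^2$. The functions $g(\cdot,M)$ and $v(\cdot,M)$ are affine on $[0,M]$ and agree at $0$ and at $p$. So $g(M,M)=v(M,M)=0$, and this contradicts Lemma \ref{cert} a).

If $0<q<p=M$, then \eqref{flow} gives $g(M,0)=-M^2$ and $g(0,q)=M^2$. The functions $g(M,\cdot)$ and $v(M,\cdot)$ agree at $0$ and at $q$. So again $g(M,M)=0$, and this contradicts Lemma \ref{cert} a).

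If $p=q=M$, then $g(M,M)=0$ and $g(0,M)+g(M,0)=0$. Lemma \ref{cert} b) gives $g=0$. By \eqref{flow}, the derivative of $(1-t)M_t^2$ is zero.

\smallskip\noindent{\it Step 4: conclusion.} By right continuity, for all $t<T$ either $p_t=q_t$ or $p_tq_t=0$. Let $\zeta$ be the first time at which $pq=0$. Before $\zeta\wedge T$ the process is on the diagonal and $(1-t)M_t^2=r_0^2$. After $\zeta$, one coordinate stays at $0$, and $M$ is constant up to $T$ by Step 3. In particular $M$ never reaches $r_1$.

Let $r_2\to1$ and $\bar t\to1$. If $\zeta\ge t^*$, then $z_{t^*-}=(1,1)$ and the process stays there. So $z$ is the war of attrition along $r$, and \eqref{surv} gives the law of $\zeta$.
\end{proof}

\begin{corollary}\label{open}
For the prior of Theorem \ref{ex2}, there is $\eta>0$ with the following property. Suppose that each payoff is changed by at most $\eta$, and that $\theta_1\le\eta$. Then the belief path of every $\eta$-optimal pair has a law at distance at least $\eta$ from all laws carried by constant paths.
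\end{corollary}

\begin{proof}
The laws carried by constant paths form a closed set, which does not contain the strong LOTB of Theorem \ref{ex2}. An $\eta$-optimal pair in the perturbed game is $3\eta$-optimal in the original game, and it has the same belief path in both. If the corollary failed for every $\eta$, we would obtain an asymptotically optimal sequence contradicting Theorem \ref{ex2}.
\end{proof}

Thus, on an open set of games, if the two players complete their exchange of information within a vanishing fraction of the game, then one of them can be exploited by a fixed amount.

\section{Concluding comments}

Conditions (S1)--(S4) are necessary for a law to belong to $\cL$. They were enough to determine it in Section 6, but we do not prove a converse in general. An intrinsic description of $\cL$ would have to say which simultaneous jumps of the two beliefs can be produced by an exchange of messages, in the spirit of \cite{AH}.

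Theorem \ref{speed} b) says nothing at the kinks of $v$, or where the saddle point of the nonrevealing game is not unique. We do not know what replaces \eqref{ode} there, nor under which general conditions the limit of exactly optimal play is unique.

Finally, our proofs use the fact that actions are public, so that the beliefs are common knowledge. Games with private signals would require another argument.

\begin{thebibliography}{99}

\bibitem{AH} R. J. Aumann and S. Hart, Bi-convexity and bi-martingales, {\it Israel J. Math.} 54 (1986), 159--180.

\bibitem{AM} R. J. Aumann and M. Maschler, with the collaboration of R. E. Stearns, {\it Repeated Games with Incomplete Information}, MIT Press, 1995.

\bibitem{CLS} P. Cardaliaguet, R. Laraki and S. Sorin, A continuous time approach for the asymptotic value in two-person zero-sum repeated games, {\it SIAM J. Control Optim.} 50 (2012), 1573--1596.

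\bibitem{CR} P. Cardaliaguet and C. Rainer, On a continuous-time game with incomplete information, {\it Math. Oper. Res.} 34 (2009), 769--794.

\bibitem{CRRV} P. Cardaliaguet, C. Rainer, D. Rosenberg and N. Vieille, Markov games with frequent actions and incomplete information, arXiv:1307.3365.

\bibitem{COZ} O. Catoni, M. Oliu-Barton and B. Ziliotto, Constant payoff in zero-sum stochastic games, arXiv:1811.04518.

\bibitem{DM} B. De Meyer, Repeated games, duality and the central limit theorem, {\it Math. Oper. Res.} 21 (1996), 237--251.

\bibitem{GG} F. Gensbittel and C. Gr\"un, Zero-sum stopping games with asymmetric information, arXiv:1412.1412.

\bibitem{GO} F. Gensbittel and M. Oliu-Barton, Optimal strategies in zero-sum repeated games with incomplete information: the dependent case, {\it Dyn. Games Appl.} 10 (2020).

\bibitem{Ha} S. Hart, Nonzero-sum two-person repeated games with incomplete information, {\it Math. Oper. Res.} 10 (1985), 117--153.

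\bibitem{He} M. Heuer, Asymptotically optimal strategies in repeated games with incomplete information, {\it Internat. J. Game Theory} 20 (1992), 377--392.

\bibitem{JS} J. Jacod and A. N. Shiryaev, {\it Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.

\bibitem{KW} D. M. Kreps and R. Wilson, Reputation and imperfect information, {\it J. Econom. Theory} 27 (1982), 253--279.

\bibitem{MZ} J.-F. Mertens and S. Zamir, The value of two-person zero-sum repeated games with lack of information on both sides, {\it Internat. J. Game Theory} 1 (1971), 39--64.

\bibitem{Mi} H. D. Mills, Marginal values of matrix games and linear programs, in {\it Linear Inequalities and Related Systems}, Princeton University Press, 1956, 183--193.

\bibitem{OB} M. Oliu-Barton, The splitting game: value and optimal strategies, {\it Dyn. Games Appl.} 8 (2018), 157--179.

\bibitem{RZ} T. Ragel and B. Ziliotto, Constant payoff property in zero-sum stochastic games with a finite horizon, arXiv:2409.05683.

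\bibitem{Ro} R. T. Rockafellar, Monotone operators associated with saddle-functions and minimax problems, {\it Proc. Sympos. Pure Math.} 18, Part 1, AMS, 1970, 241--250.

\bibitem{So} S. Sorin, {\it A First Course on Zero-Sum Repeated Games}, Springer, 2002.

\bibitem{SVV} S. Sorin, X. Venel and G. Vigeral, Asymptotic properties of optimal trajectories in dynamic programming, {\it Sankhya A} 72 (2010), 237--245.

\bibitem{SV} S. Sorin and G. Vigeral, Zero-sum stochastic games: limit optimal trajectories, arXiv:1812.08414.

\end{thebibliography}

\end{document}
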